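# Sharp Region Count Bounds at the Edge of Stability via Halfspace Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Large learning rates are thought to favor simple decision boundaries. Li et al. (2025) proved that a two-layer ReLU network at the edge of stability has on average $O(N/(r^2\eta))$ decision regions on a segment between training points. Here $N$ is the sample size, $r$ the smallest input norm and $\eta$ the learning rate. They conjectured that structure in the data improves the dependence on $N$. We prove this and find the optimal bound. For every dataset without antipodal inputs, the largest average region count at sharpness $\lambda$ is $(1+o(1))\kappa\lambda+O(1)$ as $\lambda\to\infty$, where $\kappa$ is the value of an explicit semidefinite program. For bounded inputs the error terms are uniform in the sample size and the dimension. We bound $\kappa$ through halfspace depth and determine its order for standard distributions. Without biases, the factor $N$ becomes $\min\{N,d\}$ on the sphere in $\mathbb R^d$. With biases, it becomes $(\log N)^m$ on an $m$-dimensional polytope and $N^{(m-1)/(m+1)}$ on a smooth convex body. For these bodies we also prove matching bounds on higher-dimensional simplices.

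## 1 Introduction

A network that fits its training set can still behave in many ways between the training points. One way to measure this behavior is to count the connected regions of constant predicted label on a simplex spanned by a few training inputs (Somepalli et al., 2022). Li et al. (2025) found that this *region count* tracks the generalization gap and falls as the learning rate grows.

Their main theorem concerns two-layer ReLU networks with fixed output weights $\pm1$ and quadratic loss. If the sharpness, meaning the top eigenvalue of the loss Hessian, is of order $1/\eta$, then the average region count on segments is
$$O\!\left(\frac{N}{r^2\eta}\right).\tag{1}$$
This guarantee weakens linearly as data are added, and they left its improvement as a conjecture. We determine what a sharpness bound implies about region counts in the same model. Our contributions are the following.

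1. We replace $N$ in (1) by $\min\{N,dH\}$, where $H$ is the sum of the reciprocal halfspace depths of the inputs. No further assumption is needed.
2. We identify the optimal coefficient $\kappa$ of the sharpness, including its leading constant, for every dataset without antipodal inputs. Gradient descent attains the order $\kappa/\eta$ from an open set of initializations.
3. We find the exact order of growth for random data, on segments and on simplices of dimension $k\ge2$. The theorem of Li et al. covers only segments.

The table gives the expected worst-case region count at sharpness $\lambda$, where $\lambda$ exceeds a constant that does not depend on $N$. The bound (1) is $O(N\lambda)$ in every row.

| Uniform inputs on | Segments | $k$-simplices |
|---|---|---|
| unit sphere in $\mathbb R^d$, no biases | $\Theta(\lambda\min\{N,d\})$ | $O_k((d\lambda)^k)$ with high probability, if $N\ge100d$ |
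| polytope in $\mathbb R^m$, biases | $\Theta(\lambda\log^mN)$ | $\Theta(\lambda^kN^{k-1}\log^{m-1}N)$ for $2\le k\le m$ |
| smooth body in $\mathbb R^m$, biases | $\Theta(\lambda N^{\frac{m-1}{m+1}})$ | $\Theta(\lambda^kN^{k-1+\frac{m-1}{m+1}})$ for $2\le k\le m$ |

## 2 Related Works

**Region Counts.** The closest work is Li et al. (2025), and we know of no later improvement of (1). We keep their strategy of passing from regions to neurons and from neurons to the Hessian. Linear regions, which ignore labels, have been counted for random networks by Hanin and Rolnick (2019) and for limits of univariate gradient flow by Safran et al. (2022).

**Stability and Data Geometry.** When both layers are trained, bounded sharpness controls a weighted variation norm (Mulayoff et al., 2021; Qiao et al., 2024; Liang et al., 2025a). Liang et al. (2025b) used halfspace depth to turn this control into generalization bounds. Two ideas used here appear in the papers of Liang et al.: stability constrains a network most near deep points, and neurons supported on disjoint caps or single points give lower bounds. A variation norm does not bound a region count, because shrinking a function reduces its norm and preserves its signs.

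**Tools.** Convex programs indexed by activation patterns were used for training by Pilanci and Ergen (2020). We round our program with the theorem of Marcus, Spielman and Srivastava (2015), in the higher-rank form due to Michael Cohen and to Brändén (2018); see Bownik (2023). We also use the random polytope estimates of Bárány and Larman (1988) and the first selection lemma of Bárány (1982).

## 3 Motivation

The proof of (1) compares the top eigenvalue of the Hessian with the average of its $N$ largest eigenvalues. This loses little when different inputs activate different neurons. It loses a great deal when the geometry forces inputs to share neurons. Two examples, both verified after Theorem 5.3, show the difference.

**Example 1 (Collinear inputs).** Li et al. support the factor $N$ with collinear inputs carrying alternating labels. However, a neuron that is active at the $i$-th point of a line is also active at all points on one side of it. As a result, the factor is at most logarithmic on a line. Fitting alternating labels does create many regions, but it also forces the sharpness to grow with $N$.

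**Example 2 (Convex position).** If every input is a vertex of the convex hull and neurons have biases, each input can have neurons of its own. In this case the factor $N$ is necessary.

## 4 Preliminary

### 4.1 Networks and Region Counts

Let $N\ge2$, and let the inputs $x_1,\dots,x_N\in\mathbb R^d$ satisfy $0<r\le\|x_i\|\le\rho$. With $\sigma(s)=\max\{s,0\}$ and fixed signs $a_j\in\{\pm1\}$, put
$$f_W(x)=\sum_{j=1}^pa_j\sigma(w_j^\top x),\qquad L(W)=\frac1{2N}\sum_{i=1}^N(f_W(x_i)-y_i)^2 .$$
The width $p\ge0$ is arbitrary. The *bias model* is the special case $x_i=(z_i,1)$, with $z_i\in\mathbb R^m$ and $d=m+1$.

A vector $w$ is *regular* if $w^\top x_i\ne0$ for all $i$. A network is regular if all its $w_j$ are. Its *sharpness* is then $\lambda(W)=\lambda_{\max}(\nabla^2L(W))$.

**Definition 4.1 (Region count).** The predicted label at $x$ is $\mathbf 1[f_W(x)>0]$. Count the maximal path-connected subsets of constant label in $\operatorname{conv}\{x_{i_0},\dots,x_{i_k}\}$. Let $R_k(W)$ be the average of this number over $(i_0,\dots,i_k)\in[N]^{k+1}$. Let $R_k^*(\lambda)$ be the supremum of $R_k(W)$ over regular networks, of any width and signs, with $\lambda(W)\le\lambda$.

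### 4.2 Patterns and Depth

For regular $w$, write $S(w)=\{i:w^\top x_i>0\}$. The nonempty sets of this form are the *patterns*, and they form a family $\mathcal S$. For $S\subseteq[N]$, define
$$\pi_S=\frac{2|S|(N-|S|)}{N^2},\qquad A_S=\frac1N\big(\mathbf 1[i,l\in S]\,x_i^\top x_l\big)_{i,l\in[N]} .$$
Thus $\pi_S$ is the probability that $S$ separates a random ordered pair of indices. We also have
$$v^\top A_Sv=\frac1N\Big\|\sum_{i\in S}v_ix_i\Big\|^2,\qquad \frac{r^2|S|}N\le\operatorname{tr}A_S\le\frac{\rho^2|S|}N.\tag{2}$$

**Definition 4.2 (Depth).** The depth of $x_i$ is $D_i=\min\{|S|:i\in S\in\mathcal S\}$. We write $H=\sum_i1/D_i$.

In the bias model, $D_i$ is the halfspace depth (Tukey, 1975) of $z_i$ in the sample, counted in points.

**Definition 4.3 (Region capacity).**
$$\kappa=\max\Big\{\sum_{S\in\mathcal S}\alpha_S\pi_S:\ \alpha_S\ge0,\ \sum_{S\in\mathcal S}\alpha_SA_S\preceq I\Big\}.$$
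The feasible set is compact by (2), so the maximum is attained.

## 5 Data Geometry Determines Region Counts

Let $(W_t)$ be the gradient descent iterates with learning rate $\eta$. For statements about training we use the assumptions of Li et al.

**Assumption 5.1.** Every iterate is regular.

**Assumption 5.2 (Edge of stability; Cohen et al., 2021).** For all sufficiently large $t$, $\lambda(W_t)=\Theta(1/\eta)$.

Our main theorem applies to any regular network, however it was obtained.

**Theorem 5.3.** Let $d_0\le d$ be the dimension of the span of the inputs.

**(a)** Every regular network satisfies
$$R_1(W)\le2+\kappa\,\lambda(W),\qquad\text{and}\qquad \kappa\le\frac{2\min\{N,\,d_0H\}}{r^2}.$$
In the bias model, also $\kappa\le2H$.

**(b)** Suppose that no input is a negative multiple of another. For every regular network $W^0$ and every $\mu>0$, there is a regular network $W$ with the same outputs on the training set such that
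$$\lambda(W)\le\lambda(W^0)+\mu,\qquad R_1(W)\ge1+\big(1-5(\rho^2/\mu)^{1/3}\big)\kappa\mu .$$
In particular, for every $\lambda>0$,
$$1+\big(1-5(\rho^2/\lambda)^{1/3}\big)\kappa\lambda\ \le\ R_1^*(\lambda)\ \le\ 2+\kappa\lambda.\tag{3}$$

The hypothesis of (b) always holds in the bias model. Once $\lambda\ge1000\rho^2$, the two sides of (3) differ by a factor of at most two, whatever $N$ and $d$ are.

In Example 1, order the inputs along the line. Every pattern is a prefix or a suffix, so $D_i\ge\min\{i,N+1-i\}$. Since $d_0\le2$, we get $\kappa\le8(1+\ln N)/r^2$. In Example 2, all singletons are patterns and $\alpha_{\{i\}}=N/\rho^2$ is feasible, so $\kappa\ge2(N-1)/\rho^2$.

**Corollary 5.4.** Under Assumptions 5.1 and 5.2, for all sufficiently large $t$,
$$R_1(W_t)\le2+O(\kappa/\eta)\le2+O\!\left(\frac{\min\{N,d_0H\}}{r^2\eta}\right).$$
Conversely, assume the hypothesis of Theorem 5.3(b), $\kappa>0$ and $\eta\le1/(1000\rho^2)$. Suppose that some regular network of sharpness less than $1/\eta$ interpolates the labels. Then there are a width, signs and an open ball of initializations from which the loss tends to zero, every iterate is regular, and
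$$\frac1{2\eta}\le\lambda(W_t)<\frac2\eta,\qquad R_1(W_t)\ge1+\frac\kappa{2\eta}\qquad\text{for all }t.$$

The converse applies even to very simple labels. In the bias model, linearly separable labels $\pm1$ are interpolated by $\sigma(\theta^\top x+1)-\sigma(\theta^\top x-1)-\sigma(1)$ for a suitable $\theta$. This network has sharpness at most $3\rho^2$, by (2) and Lemma 5.6 below.

The proof, given in Appendix A, rests on five lemmas. The first two refine the two steps of Li et al. Write $K(W)=\sum_jA_{S(w_j)}$.

**Lemma 5.5.** Suppose that exactly $M$ neurons of a regular network are active at some but not all of $x_{i_0},\dots,x_{i_k}$. Then the convex hull of these points has at most $2(M+1)^k$ regions. If $k=1$, it has at most $M+2$.

**Lemma 5.6.** Every regular network satisfies $\lambda(W)=\|K(W)\|$.

The improvement in $N$ comes from testing this matrix against the vector $(D_i^{-1/2})_i$.

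**Lemma 5.7.** If $\alpha\ge0$ and $\sum_S\alpha_SA_S\preceq\lambda I$, then
$$\sum_S\alpha_S\frac{|S|}N\le\frac{\lambda\min\{N,d_0H\}}{r^2}.$$
In the bias model, the left side is also at most $\lambda H$.

For the lower bound, we show that all but three neurons in a block can each create a label change on every segment that the block crosses.

**Lemma 5.8.** Assume the hypothesis of Theorem 5.3(b). Let $W^0$ be regular, let $S_1,\dots,S_T$ be patterns (not necessarily distinct), and let $n_1,\dots,n_T\ge4$ be integers. There is a regular $W$ with the same training outputs as $W^0$ and with $K(W)=K(W^0)+\sum_tn_tA_{S_t}$, such that
$$R_1(W')\ge1+\sum_t(n_t-3)\pi_{S_t}$$
for all $W'$ in a neighborhood of $W$.

It remains to turn an optimal fractional solution into large integer blocks, with no loss that depends on $N$.

**Lemma 5.9.** If $\delta=(\rho^2/\mu)^{1/3}<1/5$, there are patterns $S_t$ and integers $n_t\ge4$ with
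$$\Big\|\sum_tn_tA_{S_t}\Big\|\le\mu,\qquad\sum_t(n_t-3)\pi_{S_t}\ge(1-5\delta)\kappa\mu .$$

## 6 Sharp Rates for Random Data

In this section the inputs are i.i.d., and $\mathbb E$ is the expectation over the sample. In the bias model, $V_n$ denotes the expected number of vertices of $\operatorname{conv}\{z_1,\dots,z_n\}$.

We consider two kinds of convex body $\Omega\subset\mathbb R^m$. The first is a full-dimensional polytope. The second is a *smooth body*, meaning that $m\ge2$ and the boundary is smooth with positive Gaussian curvature. For the uniform law on $\Omega$ and $n\ge2$, the results of Bárány and Larman (1988), with the identity of Efron (1965), give
$$V_n\asymp(\log n)^{m-1}\ \text{ for a polytope},\qquad V_n\asymp n^{\frac{m-1}{m+1}}\ \text{ for a smooth body}.\tag{4}$$
In statements about $\Omega$, implied constants and the threshold for "large $N$" depend only on $\Omega$. We take $\rho^2=1+\max_{z\in\Omega}\|z\|^2$.

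### 6.1 Segments

**Theorem 6.1.**

**(a)** If the law of $x_i$ is invariant under $x\mapsto-x$, then $\mathbb E\kappa\le200\min\{N,d\}/r^2$. For the uniform law on the unit sphere with $d\ge2$, we have $\mathbb E\kappa\asymp\min\{N,d\}$, with absolute constants.

**(b)** In the bias model, if $z_i$ has a density, then $\mathbb E\kappa\le2\sum_{n=1}^NV_n/n$. For the uniform law on $\Omega$ and large $N$,
$$\mathbb E\kappa\asymp(\log N)^m\ \text{ for a polytope},\qquad\mathbb E\kappa\asymp N^{\frac{m-1}{m+1}}\ \text{ for a smooth body}.$$

By (3), each of these three uniform models has $\mathbb ER_1^*(\lambda)\asymp\lambda\,\mathbb E\kappa$ for all $\lambda\ge1000\rho^2$. This confirms the conjecture of Li et al., with rates that cannot be improved.

### 6.2 Higher-Dimensional Simplices

On a $k$-simplex, the number of regions can grow like the $k$-th power of the number of crossing neurons. For $k\ge2$, the vertices of the convex hull of the sample therefore determine the order of the count.

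**Theorem 6.2.**

**(a)** In the bias model, for every dataset and every $k\ge1$,
$$R_k^*(\lambda)\le\frac2N\sum_{i=1}^N\Big(1+\frac{(k+1)d^2N\lambda}{D_i}\Big)^k.$$

**(b)** In the bias model with the uniform law on $\Omega$, for $2\le k\le m$, $\lambda\ge1$ and large $N$,
$$\mathbb ER_k^*(\lambda)\asymp\lambda^kN^{k-1}V_N.$$

**(c)** Suppose that the law of $x_i$ is invariant under $x\mapsto-x$ and that $N\ge100d$. With probability at least $1-e^{-N/16}$, we have $R_k^*(\lambda)\le2(1+16d\lambda/r^2)^k$ for all $k\ge1$ and $\lambda>0$.

On a polytope, then, the worst-case count is polylogarithmic in $N$ on segments but at least linear in $N$ on triangles. Both theorems are proved in Appendix B.

## 7 Conclusions and Future Directions

For two-layer ReLU networks with fixed output signs, one data-dependent number $\kappa$ determines how many regions a given sharpness permits on segments. Halfspace depth bounds this number, and the bound has the correct order on spheres, polytopes and smooth bodies.

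As in Li et al., the edge of stability is an assumption in our upper bounds for training. Our lower bounds choose the width, signs and initialization, so they leave open whether standard random initialization gives fewer regions. It would also be interesting to decide whether $\mathbb E\kappa\asymp\sum_{n\le N}V_n/n$ for every convex body, and to treat trained output weights and deeper networks.

## Appendix A. Proofs for Section 5

**Proof of Lemma 5.5.** All other neurons are linear on the hull, which has dimension at most $k$. The $M$ hyperplanes divide the hull into at most $\sum_{j\le k}\binom Mj\le(M+1)^k$ closed convex cells, and $f_W$ is linear on each cell. Within a cell, both $\{f_W>0\}$ and $\{f_W\le0\}$ are convex. This gives the first bound.

On a segment there are at most $M+1$ closed cells, and consecutive cells share an endpoint. The label changes at most once in each cell, so there are at most $M+2$ regions. ∎

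**Proof of Lemma 5.6.** Near a regular $W$, the output $f_W(x_i)$ is linear in $W$, with gradient $g_i=(a_j\mathbf 1[i\in S(w_j)]x_i)_j$. Hence $\nabla^2L=\frac1N\sum_ig_ig_i^\top$. This matrix has the same nonzero eigenvalues as $\frac1N(g_i^\top g_l)_{i,l}$, which equals $K(W)$ because $a_j^2=1$. ∎

**Proof of Lemma 5.7.** Taking traces and using (2) gives the bound $\lambda N/r^2$.

Let $u_i=D_i^{-1/2}$. If $i\in S\in\mathcal S$, then $D_i\le|S|$. Therefore
$$\sum_{i\in S}u_i\ge\sqrt{|S|},\qquad\|u\|^2=H.\tag{5}$$
In the bias model, keeping only the last coordinate in (2) gives $u^\top A_Su\ge|S|/N$. Summing with weights $\alpha_S$ gives the bound $\lambda H$.

In general, define $v^{1},\dots,v^{d}\in\mathbb R^N$ by $v^{a}_i=u_ix_{i,a}/\|x_i\|^2$. Then $\sum_a\|v^a\|^2\le H/r^2$. The matrix $B_S=\sum_{i\in S}u_ix_ix_i^\top/\|x_i\|^2$ is positive semidefinite and has rank at most $d_0$. Its trace is at least $\sqrt{|S|}$ by (5). Thus
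$$\sum_a(v^a)^\top A_Sv^a=\frac{\|B_S\|_F^2}N\ge\frac{(\operatorname{tr}B_S)^2}{Nd_0}\ge\frac{|S|}{Nd_0}.$$
Summing with weights $\alpha_S$ gives $\sum_S\alpha_S|S|/(Nd_0)\le\lambda H/r^2$. ∎

**Proof of Lemma 5.8.**

*Choice of hyperplanes.* If a pattern separates $i$ from $l$, then $x_i$ and $x_l$ are not positive multiples of each other. By hypothesis they are then linearly independent.

The regular vectors with a given pattern form a nonempty open set. We can therefore choose regular $w_t$ with $S(w_t)=S_t$ such that
$$(w_t^\top x_i)(w_{t'}^\top x_l)\ne(w_t^\top x_l)(w_{t'}^\top x_i)$$
for all $t\ne t'$ and all linearly independent pairs $x_i,x_l$. Indeed, each condition excludes only the zero set of a nonzero polynomial.

With this choice, the hyperplanes $w_t^\perp$ that cross a given training segment do so at distinct, nonzero, interior points. Choose $v\in\mathbb R^d$ orthogonal to none of these finitely many crossing points.

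*One block.* For $n\ge4$, let $\psi_n$ be the continuous piecewise linear function with knots $1,\dots,n$ that vanishes outside $(1,n)$ and has $\psi_n(j)=(-1)^j$ for $2\le j\le n-1$. Then
$$\psi_n(s)=\sum_{j=1}^nc_{n,j}\sigma(s-j),\qquad c_{n,j}\ne0,\qquad\sum_jc_{n,j}=\sum_jjc_{n,j}=0 .$$
The last two identities also give $\psi_n(s)=\sum_jc_{n,j}\sigma(j-s)$. For $\varepsilon>0$, put $q(x)=\varepsilon v^\top x$ and
$$h_t(x)=\sum_{j=1}^{n_t}c_{n_t,j}\,\sigma\big((w_t-j\varepsilon v)^\top x\big).$$
The two expansions of $\psi_n$ show that
$$h_t(x)=|q(x)|\,\psi_{n_t}\big(w_t^\top x/q(x)\big)\quad\text{if }q(x)\ne0,$$
and $h_t(x)=0$ if $q(x)=0$. In particular, $h_t(x)=0$ whenever $|w_t^\top x|\ge n_t|q(x)|$. For small $\varepsilon$, every vector $w_t-j\varepsilon v$ is regular with pattern $S_t$, and $h_t$ vanishes at every input.

*Counting label changes.* Fix a training segment. For each $t$ such that $S_t$ separates its endpoints, take a closed subinterval $I_t$ around the crossing point on which $v^\top x\ne0$. Choose these intervals to be disjoint and independent of $\varepsilon$. For all other $t$, let $I_t=\emptyset$.

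Outside $I_t$, the quantity $|w_t^\top x|$ is bounded away from zero on the segment. So $h_t$ vanishes there for small $\varepsilon$.

On a nonempty $I_t$, the ratio $w_t^\top x/q(x)$ is continuous and monotone. For small $\varepsilon$, its values at the two endpoints have opposite signs and modulus greater than $n_t$. It therefore passes through $2,\dots,n_t-1$. This gives $n_t-2$ successive points at which $h_t$ is nonzero and alternates in sign.

Fix one $\varepsilon$ that works for all segments, and let $f_W=f_{W^0}+\Gamma\sum_th_t$ with $\Gamma>0$. This is a network with output weights $\pm1$, because $c\,\sigma(s)=\operatorname{sign}(c)\,\sigma(|c|s)$. It has the required training outputs and the required matrix $K(W)$.

For large $\Gamma$, the function $f_W$ has the sign of $h_t$ at every selected point of $I_t$. So block $t$ contributes at least $n_t-3$ label changes to each segment it crosses. These finitely many strict inequalities persist in a neighborhood of $W$. Averaging over segments completes the proof. ∎

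**Proof of Lemma 5.9.** We use the following form of the higher-rank Marcus–Spielman–Srivastava theorem. It is Theorem 2.1 of Bownik (2023), rescaled.

> Let $\nu,\tau>0$. Let $X_1,\dots,X_T$ be independent positive semidefinite random matrices, each taking finitely many values. If $\sum_t\mathbb EX_t\preceq\nu I$ and $\mathbb E\operatorname{tr}X_t\le\tau$ for all $t$, then $\|\sum_tX_t\|\le(\sqrt\nu+\sqrt\tau)^2$ with positive probability.

If $\kappa=0$, take the empty list. Otherwise, set
$$b=2/\delta,\qquad n_S=\lceil bN/|S|\rceil,\qquad\tau=(b+1)\rho^2,\qquad\nu=(\sqrt\mu-\sqrt\tau)^2 .$$
Then $n_S\ge b>10$ and $\tau=(2+\delta)\delta^2\mu\le\frac94\delta^2\mu<\mu$.

By (2), $\operatorname{tr}(n_SA_S)\le\tau$. So placing weight $n_S/\tau$ on the single pattern $S$ is feasible in Definition 4.3, and hence
$$n_S\pi_S\le\kappa\tau.\tag{6}$$

Let $\alpha$ attain $\kappa$. Starting from $0$, lay out consecutive half-open intervals of lengths $\nu\alpha_S/n_S$, in nonincreasing order of $n_S\pi_S$. On the interval of $S$, define $F(s)=n_SA_S$ and $g(s)=n_S\pi_S$. Let both functions be zero beyond the last interval. Then $g$ is nonincreasing, and
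$$\int_0^\infty F\preceq\nu I,\qquad\int_0^\infty g=\nu\kappa .$$

Let $T$ be an integer larger than the total length. For $t\le T$, draw $U_t$ independently and uniformly from $[t-1,t)$. The quoted theorem, applied to $X_t=F(U_t)$, gives an outcome with $\|\sum_tF(U_t)\|\le\mu$. For every outcome, monotonicity and (6) give
$$\sum_tg(U_t)\ge\int_1^\infty g\ge\kappa(\nu-\tau)=\kappa(\mu-2\sqrt{\mu\tau})\ge(1-3\delta)\kappa\mu .$$

Take the patterns selected by the good outcome, with block sizes $n_S$, and discard any $U_t$ beyond the last interval. Since $n_S-3\ge(1-\frac32\delta)n_S$ and $(1-\frac32\delta)(1-3\delta)\ge1-5\delta$, the lemma follows. ∎

**Proof of Theorem 5.3.** Lemma 5.5, averaged over pairs, gives $R_1(W)\le2+\sum_j\pi_{S(w_j)}$. Lemma 5.6 and Definition 4.3 give
$$\sum_j\pi_{S(w_j)}\le\kappa\,\lambda(W).\tag{7}$$
Since $\pi_S\le2|S|/N$, Lemma 5.7 gives the bounds on $\kappa$. This proves (a).

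For (b), take $W=W^0$ if $5(\rho^2/\mu)^{1/3}\ge1$. Otherwise, apply Lemma 5.8 to the blocks of Lemma 5.9 and use Lemma 5.6. The lower bound in (3) is the case in which $W^0$ is the empty network. ∎

**Proof of Corollary 5.4.** The first claim follows from Theorem 5.3(a).

For the converse, apply Lemmas 5.8 and 5.9 to the interpolating network with $\mu=1/\eta$, so that $\delta\le1/10$. The resulting network $W^*$ interpolates the labels and has $\lambda(W^*)<2/\eta$. Its added neurons contribute at least $\kappa/(2\eta)$ to the left side of (7), so $\lambda(W^*)\ge1/(2\eta)$.

On a small open Euclidean ball around $W^*$, all networks are regular, have the same patterns, and satisfy $R_1\ge1+\kappa/(2\eta)$. On this ball,
$$L(W)=\tfrac12(W-W^*)^\top G\,(W-W^*),\qquad G=\nabla^2L(W^*).$$
A gradient step multiplies $W-W^*$ by $I-\eta G$. Since $0\preceq G\prec(2/\eta)I$, the iterates stay in the ball and the loss tends to zero. ∎

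## Appendix B. Proofs for Section 6

We begin with two lemmas for the bias model. In both, the points $z_i$ are i.i.d. from a law $P$ that has a density.

**Lemma B.1.** $\ \mathbb EH\le\sum_{n=1}^NV_n/n$, and $\ \mathbb E\sum_iD_i^{-2}\le\frac2{N+1}\sum_{n=1}^NV_n$.

**Proof.** Put the sample in an independent uniformly random order. Call a point a *record* if it lies outside the convex hull of its predecessors. The reordered sample is still i.i.d., so the point in position $n$ is a record with probability $V_n/n$.

Now condition on the sample. For each $i$, fix a pattern of size $D_i$ that contains $i$. Let $E_i$ be the event that $i$ comes first within this pattern. It has probability $1/D_i$. On $E_i$, a hyperplane strictly separates $z_i$ from all its predecessors, so $z_i$ is a record. Summing over $i$ and taking expectations proves the first bound.

Given $E_i$, the position of $i$ is the minimum of a uniformly random $D_i$-subset of $[N]$. Its mean is $(N+1)/(D_i+1)$. Summing the positions of the records therefore gives
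$$\mathbb E\sum_i\frac{N+1}{D_i(D_i+1)}\le\sum_{n=1}^Nn\cdot\frac{V_n}n .$$
The second bound follows because $D_i+1\le2D_i$. ∎

**Lemma B.2.** Let $B\ge1$, and let $C_1,\dots,C_J$ be open halfspaces with $1/N\le P(C_j)\le1/(32B)$. Suppose that functions $\phi_j\ge0$ on the support of $P$ satisfy $\sum_j\phi_j\le1$ and $\int_{C_j}\phi_j^{-1}\,dP\le BP(C_j)$. Then $\mathbb E\kappa\ge J/(512B\rho^2)$.

**Proof.** Let $S_j=\{i:z_i\in C_j\}$, which is almost surely a pattern or empty. Let $Z_j=\sum_{i\in S_j}1/\phi_j(z_i)$, and note that $Z_j\ge|S_j|$. By (2) and Cauchy–Schwarz,
$$v^\top A_{S_j}v\le\frac{\rho^2}N\Big(\sum_{i\in S_j}|v_i|\Big)^2\le\frac{\rho^2Z_j}N\sum_i\phi_j(z_i)v_i^2 .$$
So it is feasible to give weight $N/(\rho^2Z_j)$ to each nonempty $S_j$, adding weights when sets coincide. Hence
$$\kappa\ge\sum_{j:S_j\ne\emptyset}\frac{2|S_j|(1-|S_j|/N)}{\rho^2Z_j}.$$

Put $\nu_j=NP(C_j)\ge1$. The Paley–Zygmund inequality gives $\Pr(|S_j|\ge\nu_j/2)\ge1/8$. Markov's inequality gives $\Pr(Z_j>16B\nu_j)\le1/16$. So with probability at least $1/16$,
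$$\nu_j/2\le|S_j|\le Z_j\le16B\nu_j\le N/2 .$$
On this event the $j$-th term is at least $1/(32B\rho^2)$. ∎

**Proof of Theorem 6.1(a).**

*Upper bound.* If $N<100d$, use $\kappa\le2N/r^2$. Now let $N\ge100d$. Write $x_i=\epsilon_ix_i'$ with independent uniform signs $\epsilon_i$, and condition on the $x_i'$.

The hyperplanes $(x_i')^\perp$ divide $\mathbb R^d$ into at most $(eN/d)^d\le e^{N/16}$ open cells. On each cell, $|S(w)|$ is constant and has the law $\mathrm{Bin}(N,1/2)$. By Hoeffding's inequality, it is less than $N/4$ with probability at most $e^{-N/8}$. So with probability at least $1-e^{-N/16}$,
$$|S(w)|\ge N/4\ \text{ for every regular }w,\quad\text{and hence}\quad H\le4.\tag{8}$$
Theorem 5.3(a) now gives $\mathbb E\kappa\le(8d+2Ne^{-N/16})/r^2\le20d/r^2$.

*Lower bound on the sphere.* Almost surely the inputs are pairwise linearly independent. Along a generic polygonal path from a regular $w$ to $-w$, the size of the active set moves from $|S(w)|$ to $N-|S(w)|$ in unit steps. So some pattern $S$ has size $\lfloor N/2\rfloor$, and it satisfies $\pi_S\ge4/9$.

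Let $\Sigma=\frac1N\sum_ix_ix_i^\top$. Then $\|A_S\|\le\|\Sigma\|$, so $\kappa\ge4/(9\|\Sigma\|)$. For uniform points on the unit sphere, $\mathbb E\|\Sigma\|\le C(1/d+1/N)$ with an absolute constant $C$ (Vershynin, 2018, Theorems 3.4.6 and 4.6.1). Jensen's inequality finishes the proof. ∎

**Proof of Theorem 6.1(b).** The upper bounds follow from $\kappa\le2H$, Lemma B.1 and (4). For the lower bounds we apply Lemma B.2.

*Smooth bodies.* The principal curvatures are bounded above and bounded away from zero. So a cap of probability $1/N$ has height $O(N^{-2/(m+1)})$ and diameter $O(N^{-1/(m+1)})$, uniformly in its direction. Packing the boundary at this scale gives $J\gtrsim N^{(m-1)/(m+1)}$ disjoint caps of probability $1/N$. Take their indicators as the $\phi_j$, with $B=1$.

*Polytopes.* Here we use overlapping caps. Fix a chain of faces $F_0\subset\dots\subset F_m=\Omega$ with $\dim F_a=a$. Write $F_0=\{v_0\}$, and choose $v_a\in F_a\setminus F_{a-1}$ for $1\le a\le m$. Choose affine functions $\ell_a:\Omega\to[0,1]$ such that the zero set of $\ell_a$ in $\Omega$ is $F_{a-1}$.

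Then $\ell_a(v_b)=0$ for $b<a$, and $\ell_a(v_a)>0$. So the vectors $v_b-v_0$ are linearly independent and $(\ell_1,\dots,\ell_m)$ is an affine coordinate system. In these coordinates $P$ has a bounded density.

For integer powers of two $1\ge t_1\ge\dots\ge t_m$, define
$$C_t=\Big\{\sum_a\ell_a/t_a<1\Big\},\qquad\phi_t=\prod_{a=1}^m\tfrac14\sqrt{\ell_a/t_a}\;\mathbf 1[\ell_a<t_a].$$
Summing a geometric series in each coordinate gives $\sum_t\phi_t\le\big(4(1-2^{-1/2})\big)^{-m}\le1$. On $C_t\cap\Omega$ we have $0\le\ell_a<t_a$, so
$$P(C_t)\le\int_{C_t}\phi_t^{-1}\,dP\lesssim\prod_a\int_0^{t_a}4\sqrt{t_a/s}\,ds=8^m\prod_at_a .$$

In the other direction, consider the points $v_0+\sum_bs_b(v_b-v_0)$ with $0\le s_b<t_b/m^2$. They lie in $\Omega$. They also satisfy $\ell_a\le\sum_{b\ge a}s_b<t_a/m$, so they lie in $C_t$. Hence $P(C_t)\gtrsim\prod_at_a$.

Lemma B.2 therefore applies, with $B$ depending only on $\Omega$, to all $t$ with $c_1/N\le\prod_at_a\le c_2$, for suitable constants $c_1,c_2>0$. For large $N$, the number of such $t$ is of order $(\log N)^m$. ∎

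**Proof of Theorem 6.2(a).** Let $\lambda(W)\le\lambda$, and let $M_i$ be the number of neurons active at $x_i$. We claim that
$$M_i\le d^2N\lambda/D_i.\tag{9}$$

If $U\subset[N]$ has $|U|<D_i$, then $z_i\in\operatorname{conv}\{z_l:l\notin U\}$. Otherwise a strictly separating hyperplane, perturbed to be regular, would give a pattern $S$ with $i\in S\subseteq U$.

Repeated use of Carathéodory's theorem thus gives $q=\lceil D_i/d\rceil$ disjoint index sets, each of size at most $d$ and each with $z_i$ in the hull of its points. Let $u$ be the indicator vector of their union. Every pattern that contains $i$ meets all $q$ sets. Keeping only the last coordinate in (2), we get
$$M_iq^2/N\le u^\top K(W)u\le\lambda dq,$$
which proves (9).

By Lemma 5.5 and convexity, the simplex with indices $i_0,\dots,i_k$ has at most
$$2\Big(1+\sum_aM_{i_a}\Big)^k\le\frac2{k+1}\sum_a\big(1+(k+1)M_{i_a}\big)^k$$
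regions. Averaging over the indices and applying (9) proves the bound. ∎

**Proof of Theorem 6.2(b).** Since $N\lambda/D_i\ge1$ and $k\ge2$, part (a) gives $R_k^*(\lambda)\lesssim\lambda^kN^{k-1}\sum_iD_i^{-2}$. Lemma B.1 and (4) then give the upper bound.

For the lower bound we use the first selection lemma (Bárány, 1982; Matoušek, 2002, Theorem 9.1.1 and Lemma 9.1.2).

> For each $k\ge2$ there is $c_k>0$ with the following property. Given sufficiently many points in general position in $\mathbb R^{k-1}$, some point of $\mathbb R^{k-1}$ is interior to at least a $c_k$ fraction of the simplices spanned by $k$ of them.

Almost surely the $z_l$ are in general position. Put $n=\lfloor N\lambda/(5k\rho^2)\rfloor$, which is at least $1$ for large $N$.

*A box shared by many simplices.* Fix a vertex $z_i$ of the convex hull of the sample. The linear functionals that are positive on every $z_l-z_i$ with $l\ne i$ form a nonempty open set. Choose $\ell_1,\dots,\ell_k$ generically from this set. Since $k\le m$, any $k$ of the vectors
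$$\xi_l=\big(\ell_a(z_l-z_i)\big)_{a\le k}\in\mathbb R_{>0}^k,\qquad l\ne i,$$
are then linearly independent.

Apply the selection lemma to the points $\xi_l/\|\xi_l\|_1$. It gives a ray interior to at least $c_k\binom{N-1}k$ of the cones spanned by $k$ of the $\xi_l$. Call the corresponding $k$-sets *good*. Around a point of this ray close to the origin, choose a box $Q=\prod_aQ_a$ with nonempty interior such that:

- $Q\subset\operatorname{conv}\{0,\xi_{l_1},\dots,\xi_{l_k}\}$ for every good set $\{l_1,\dots,l_k\}$;
- $Q_a\subset(0,\frac12\min_l\xi_{l,a})$ for every $a$.

*The network.* Let $g_a$ be continuous and piecewise linear, with $2n+3$ knots in $Q_a$. Let its successive values at the knots be
$$0,\,-k,\,1,\,-k,\,\dots,\,1,\,-k,\,0,$$
and let it vanish outside the extreme knots. Put $h_i(z)=\sum_ag_a(\ell_a(z-z_i))$.

This function is a linear combination of $k(2n+3)$ neurons $\sigma(t-\ell_a(z-z_i))$ with $t\in Q_a$. Each of them is regular with pattern $\{i\}$. Let $f_W=\sum_ih_i$, where the sum runs over the vertices of the hull. Then $K(W)$ is diagonal, with entries at most $k(2n+3)\rho^2/N\le\lambda$.

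*Counting regions.* On a training simplex, $h_{i'}(z)\ne0$ forces $z_{i'}$ to be a vertex with barycentric weight greater than $1/2$ at $z$. This follows from the second property of its box.

Consider the simplex spanned by $z_i$ and a set that is good for $i$. The map $z\mapsto(\ell_a(z-z_i))_a$ sends it affinely and bijectively onto a simplex containing $Q$. On the preimage of $Q$, the weight of $z_i$ exceeds $1/2$, so $f_W=h_i$ there.

The knots with value $-k$ cut out $n^k$ boxes inside $Q$. The function $\sum_ag_a$ is at most $-1$ on the boundary of each box and equals $k$ at an interior point. So the simplex has at least $n^k$ regions.

Each hull vertex $i$ accounts for at least $k!\,c_k\binom{N-1}k\gtrsim N^k$ such ordered tuples with $i_0=i$. Taking expectations gives
$$\mathbb ER_k^*(\lambda)\gtrsim\frac{V_N}N\,n^k\gtrsim\lambda^kN^{k-1}V_N .\qquad∎$$

**Proof of Theorem 6.2(c).** Work on the event (8), and let $W$ be a regular network of width $p$ with $\lambda(W)\le\lambda$. Lemma 5.7 gives
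$$\frac p4\le\sum_j\frac{|S(w_j)|}N\le\frac{4d\lambda}{r^2}.$$
So $p\le16d\lambda/r^2$, and Lemma 5.5 gives the claim. ∎
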